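# A polynomial-time distance between determinate first-order logic objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramon and Bruynooghe compare two clauses by renaming their variables and matching their atoms. This takes polynomial time when the number of variables is constant. We consider clauses with any number of variables in which each variable of an atom determines the others. These include permutation tuples and maps on arbitrary surfaces, and they have unbounded treewidth.

We give a metric on such clauses which is computable in polynomial time and vanishes only on renamings. For clauses of size $n$, it is within a factor $O(\log^2 n)$ of the renaming distance amortised over many copies. It also yields an $O(\sqrt n\log^{3/2}n)$-approximation of the renaming distance itself. The main step is a rounding theorem for arbitrary clauses, based on the entropy of a composition of random maps.

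**Keywords:** Machine learning, distances, first order logic, graph edit distance, simultaneous conjugacy.

## 1 Introduction

Clustering and instance based learning on relational data need a distance which recognises shared variables and ignores their names. Ramon and Bruynooghe [22] construct one in three levels: a distance between atoms, a matching between sets of atoms, and a minimum over renamings. They solve the second level with network flows. Their polynomial bound for the third level requires a constant number of variables.

The third level contains graph edit distance, which is NP-hard even on trees [12]. Any finite approximation ratio would decide graph isomorphism, and there is evidence that even aligning nearly isomorphic graphs is hard [20]. Polylogarithmic ratios are known for related distances on strings and ordered trees [7, 10], and a different tractable metric is known for outerplanar graphs [23]. Additive approximations exist for dense graphs [2, 8] and for sparse graphs that are easily cut into small components [19]. None of these gives a multiplicative guarantee for sparse, highly connected objects. Relaxing renamings to doubly stochastic matrices gives tractable pseudometrics [3], but these can vanish on objects which are not isomorphic.

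In this paper we restrict how variables are shared and allow any global structure. We call a clause *determinate* if every argument of every predicate is a key. Isomorphism is easy for such clauses; for tuples of permutations it is the simultaneous conjugacy problem [6]. For the corresponding distance, we know of no earlier polynomial-time ratio of the form $n^{1-\Omega(1)}$.

Let $d$ be the renaming distance, and let $d^\infty$ be its cost per copy when many copies of one clause are compared with equally many of the other. We construct a polynomial-time metric $d^L$ on determinate clauses such that

$$d^L\le d^\infty\le O(\log^2 n)\,d^L,\qquad d^L\le d\le O(\log^{3/2}n)\sqrt{n\,d^L}.$$

The last bound is constructive. If two clauses differ in $\varepsilon n$ atoms after an unknown renaming, we find a renaming under which they differ in $O(\sqrt\varepsilon\,n\log^{3/2}n)$ atoms in expectation.

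The main difficulty is injectivity. Standard rounding turns a fractional solution into a map which preserves most atoms, but a constant fraction of the variables may collide. We compose many such maps, back and forth between the clauses. The images of the two clauses then become nearly equal as multisets, and their common part can be cancelled.

Section 2 fixes the notation. Section 3 treats disjoint sums of clauses. Section 4 introduces weighted renamings and proves the rounding theorem. Section 5 constructs the metric. Section 6 gives applications to permutations and a hardness result. Section 7 is a short discussion.

## 2 Preliminaries

A clause is a finite set of literals. We replace each literal by an atom $p(x_1,\dots,x_k)$. Here $x_1,\dots,x_k$ are its distinct variables in order of first occurrence, and $p$ names the literal up to renaming, including its sign, functors and constants. A ground literal receives one fresh variable. This does not change the distance defined below.

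Thus every atom $\alpha$ has distinct variables $\alpha_1,\dots,\alpha_k$, where $1\le k\le r$. We regard $r$ as fixed, and hidden constants may depend on it. When comparing $A$ and $B$, we take their variables to be disjoint. We write $n\ge2$ for the total number of variable occurrences in both.

**Definition 1 (renaming distance)** *A partial renaming is an injective map $f$ from a subset of $var(A)$ to $var(B)$. If $\alpha\in A$, $var(\alpha)\subseteq dom(f)$ and $\alpha f\in B$, then $f$ keeps $\alpha$ and $\alpha f$. Let $k(f)$ be the number of atoms of $A$ that it keeps. The cost of $f$ is $|A|+|B|-2k(f)$, and $d(A,B)$ is the least cost.*

Equivalently, $d(A,B)=\min_\theta|A\theta\,\Delta\,B|$ over all renamings $\theta$. Suppose the atom distance in [22] takes values in $[c,1]$ on distinct atoms, and unmatched atoms cost $1/2$. Then their distance $d_0^{\Theta_r}$ lies between $c\,d/2$ and $d/2$.

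**Definition 2 (determinate clause)** *A clause is determinate if no two distinct atoms with the same predicate have the same variable in the same position.*

The word is borrowed from [18], where a functional dependency is required in one direction only.

**Example 1** *Permutations $\sigma_1,\dots,\sigma_s$ of a finite set give the determinate clause $\{p_a(x_i,x_{\sigma_a(i)})\}$. Strings, ordered trees, labelled grids, maps on surfaces and graphs with numbered neighbours have similar encodings.*

We write $A+B$ for the union of copies of $A$ and $B$ with disjoint variables, and $NA$ for the sum of $N$ copies of $A$. Clearly $d(A+A',B+B')\le d(A,B)+d(A',B')$. The following limit therefore exists.

**Definition 3 (amortised distance)**
$$d^\infty(A,B)=\lim_{N\to\infty}\frac{d(NA,NB)}N=\inf_N\frac{d(NA,NB)}N.$$

We use the following form of the region growing theorem [9].

**Theorem 1** *Given a multigraph on $N$ nodes, nonnegative edge lengths with sum $\Lambda$, and $D>0$, one can find in polynomial time a partition with the following properties. Nodes in the same part have distance at most $D$, and $O(\log(N+1))\Lambda/D$ edges join different parts.*

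## 3 Distances between sums of clauses

The first lemma uses the orbit-following argument of Garsia and Milne [11].

**Lemma 1** *We have $d(A+C,B+C)=d(A,B)$. A partial renaming from $A+C$ to $B+C$ can be converted in polynomial time into one from $A$ to $B$ of no greater cost.*

PROOF: A partial renaming from $A$ to $B$ extends by the identity on $C$, at the same cost.

Conversely, let $f$ go from $A+C$ to $B+C$, using the same names in both copies of $C$. For $u\in var(A)$, follow $u,f(u),f^2(u),\dots$ for as long as it is defined. By injectivity, these sequences are finite and disjoint. If the sequence ends in $var(B)$, let $f'(u)$ be its last term. Then $f'$ is injective.

Follow an atom $\alpha\in A$ in the same way, for as long as it is kept. Either it reaches $B$, and then $f'$ keeps $\alpha$, or it stops at an atom of $A+C$ which $f$ does not keep. Different atoms stop at different places. So $f'$ loses no more source atoms than $f$. In both cases the cost is $|B|-|A|$ plus twice the number of lost source atoms. □

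We may therefore calculate with formal differences of clauses and put $\|A-B\|=d(A,B)$. This is well defined and subadditive. Subadditivity is constructive: renamings for the terms of a telescoping sum combine into a renaming from $A+C$ to $B+C$, and Lemma 1 removes $C$.

**Definition 4 (signed family)** *Fix a clause. For a set $S$ of variables, $[S]$ consists of the atoms with all their variables in $S$. The set $S$ cuts an atom if it contains some but not all of its variables.*

*A signed family $\mathcal S$ is a list of sets, each with a sign. We put*
$$[\mathcal S]=\sum_{S\in\mathcal S}\pm[S],\qquad \mu_{\mathcal S}=\sum_{S\in\mathcal S}\pm1_S.$$
*Its boundary $\partial\mathcal S$ is the number of pairs $(S,\alpha)$ such that $S\in\mathcal S$ cuts $\alpha$.*

If $\mu_{\mathcal S}=0$, each variable has equally many positive and negative copies. We want to pair them consistently at neighbouring variables. Stable assignment rules of this kind are studied in [4], and the sensitivity of random greedy matching in [24]. We prove the version that we need.

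**Lemma 2** *Order $I\times J$ uniformly at random. For $I'\subseteq I$ and $J'\subseteq J$, let $g(I',J')$ be the greedy matching of $I'$ with $J'$ in this order. If $I',I'',J',J''$ each have at most $M$ elements, then*
$$\mathbb E\,|g(I',J')\,\Delta\,g(I'',J'')|\le2(1+\ln M)\big(|I'\Delta I''|+|J'\Delta J''|\big).$$

PROOF: By first deleting and then inserting elements, it suffices to treat a difference of one element. Run both greedy procedures together. At every moment, one run, called the larger, has the same free elements as the other together with one extra element.

The next pair taken by the larger run is uniform among its free pairs. If it avoids the extra element, both runs take it. Otherwise only the larger run takes it, and the partner becomes the extra element of the other run. Only this second case adds a pair to the symmetric difference.

Let $a$ count the free elements of $I$ in the larger run. If the extra element lies in $I$, the second case has probability $1/a$. The number $a$ never increases, and it decreases at each such step. These steps therefore contribute at most $1+\frac12+\dots+\frac1M$ in expectation. The same holds for $J$. □

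**Theorem 2** *Suppose that $\mu_{\mathcal S}=0$ and that each variable lies in at most $M$ sets of each sign. Then*
$$\|[\mathcal S]\|\le4r(1+\ln M)\,\partial\mathcal S.$$
*A renaming with at most this expected cost can be sampled in polynomial time.*

PROOF: Let $I$ and $J$ index the positive and negative sets, and let $I_v,J_v$ index those containing $v$. Use one random order for all $v$. Since $|I_v|=|J_v|$, the matching $g_v=g(I_v,J_v)$ is a bijection. Rename the copy of $v$ in set $i$ to its copy in set $g_v(i)$.

Suppose that $b$ sets cut $\alpha$. For each position $l$, Lemma 2 gives
$$\mathbb E|g_{\alpha_1}\Delta g_{\alpha_l}|\le2(1+\ln M)b.$$
A copy of $\alpha$, of either sign, is kept unless the pair containing its index in $g_{\alpha_1}$ is absent from some $g_{\alpha_l}$. Each such pair accounts for at most two copies. Summing over $l$ and $\alpha$ gives the bound. □

## 4 Distances based on weighted renamings

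The netflow distance of [22] permits fractional matchings of atoms. We give renamings the same freedom. The clauses in this section need not be determinate.

**Definition 5 (weighted renaming)** *A weighted renaming is a list of partial renamings $f_j$ with weights $w_j>0$. For each variable, the maps whose domain or image contains it must have total weight at most $1$. Its cost is*
$$t=|A|+|B|-2\sum_jw_jk(f_j).$$
*The least cost is $d^w(A,B)$.*

**Proposition 1** $d^w\le d^\infty\le d$.

PROOF: Split a partial renaming from $NA$ to $NB$ according to the source copy and the target copy, and give each part weight $1/N$. This weighted renaming has $1/N$ times the original cost. The second inequality is the case $N=1$ of Definition 3. □

Add unused variables to obtain variable sets $X$ of $A$ and $Y$ of $B$ with $|X|=|Y|\le n$. The total missing weight is the same on both sides. By adding at most $2n$ maps with one-element domains, we can therefore make the weight at every variable exactly $1$, without increasing the cost. We assume that this has been done.

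Let $\kappa(\alpha)\le1$ be the weight of the maps keeping $\alpha$. Let $b(\alpha)$ be the weight of those which contain a variable of $\alpha$ but do not keep it. Then
$$\sum_{\alpha\in A\cup B}(1-\kappa(\alpha))=t,\qquad b(\alpha)\le r(1-\kappa(\alpha)).\tag{1}$$

**Random steps.** We start from the rounding of Kleinberg and Tardos [17]. Order the maps by sampling without replacement, with probabilities proportional to their weights. Each $u\in X$ *uses* the first $f_j$ defined at $u$, and we put $G(u)=f_j(u)$. We call $G:X\to Y$ a *step*. Steps from $Y$ to $X$ use the inverse maps, and the following statements apply to them too.

A variable in the domain of $f_j$ uses it with probability $w_j$. Hence
$$\mathbb E\,|G^{-1}(v)|=1\quad\text{for every }v\in Y.\tag{2}$$

An atom $\alpha$ is *carried onto* $\beta$ if all its variables use the same $f_j$ and $\alpha f_j=\beta\in B$. A variable $u$ is *stray* for $\beta\in B$ if $G(u)\in var(\beta)$ but $u$ occurs in no atom carried onto $\beta$. Let $z(u)$ count the uncarried atoms containing $u$ and the atoms for which $u$ is stray.

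**Lemma 3** *The expected number of uncarried atoms is at most $rt$. Moreover, $\mathbb E\sum_uz(u)\le3r^2t$.*

PROOF: An atom $\alpha$ is carried if the first map containing any of its variables keeps it. This fails with probability $b(\alpha)/(\kappa(\alpha)+b(\alpha))$. The denominator is at least $1$, so (1) gives the first claim. Uncarried atoms thus contribute at most $r^2t$ to the expected sum.

Let $c(\beta)$ be the expected number of atoms carried onto $\beta$. A variable using $f_j$ occurs in at most one such atom, namely $\beta f_j^{-1}$. By (2), the expected number of stray variables for $\beta$ is $|var(\beta)|(1-c(\beta))$. In particular $c(\beta)\le1$.

The sum over $\beta$ is at most $r(|B|-|A|+rt)$. Since $|B|-|A|\le t$, this is at most $2r^2t$. □

A step moves a signed family $\mathcal S$ on $X$ as follows. Split each $S$ into the sets $S_j$ of variables using $f_j$, and replace it by the nonempty sets $f_j(S_j)$, all with the sign of $S$. Call the result $G\mathcal S$. Then $\mu_{G\mathcal S}=G_*\mu_{\mathcal S}$, where
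$$G_*\mu(v)=\sum_{u:\,G(u)=v}\mu(u).$$
Put $z(\mathcal S)=\sum_{S\in\mathcal S}\sum_{u\in S}z(u)$, without signs.

**Lemma 4** *We have*
$$\|[\mathcal S]-[G\mathcal S]\|\le z(\mathcal S),\qquad \partial(G\mathcal S)\le\partial\mathcal S+z(\mathcal S).$$

PROOF: It suffices to treat one set $S$. Rename $u\in S_j$ to the copy of $f_j(u)$ in $f_j(S_j)$. This keeps all carried atoms of $[S]$. The uncarried ones are counted by $z$.

Now let $\beta$ have a variable $f_j(u)$ with $u\in S_j$. If $u$ is stray for $\beta$, charge the pair $(j,\beta)$ to $(u,\beta)$. Different pairs receive different charges.

Otherwise $\alpha=\beta f_j^{-1}$ is carried onto $\beta$, and all its variables use $f_j$. So $\alpha_l\in S$ if and only if $\beta_l\in f_j(S_j)$. If $\beta\in[f_j(S_j)]$, this copy of $\beta$ is therefore kept. If $f_j(S_j)$ cuts $\beta$, then $S$ cuts $\alpha$. As $\alpha$ determines $(j,\beta)$, both inequalities follow. □

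**Composing steps.** Let $G_1,G_2,\dots$ be independent steps, going from $X$ to $Y$ at odd times and back at even times. Define
$$\eta_1=(G_1)_*1_X-1_Y,\qquad \eta_k=(G_k)_*\eta_{k-1}.$$
Thus $\eta_k$ is the difference between the images of the two variable sets, counted with multiplicity. In particular $\sum_v|\eta_k(v)|\le2n$.

The next lemma shows that this difference becomes small on average over time, at every variable. The martingale in its proof is familiar from the voter model [14]. The same averaging of preimage sizes is used for synchronising automata in [15].

**Lemma 5** *For every $v\in Y$,*
$$\sum_{k\text{ odd}}\big(\mathbb E|\eta_k(v)|\big)^2\le2\ln n.$$

PROOF: Start with $W_0=\{v\}$. Let $W_k$ be the preimage of $W_{k-1}$ under a fresh step in the appropriate direction, and put $M_k=|W_k|$. By (2), this is a martingale with mean $1$. Also $M_k\le n$, and $0$ is absorbing.

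For odd $k$,
$$\eta_k(v)=|(G_k\cdots G_1)^{-1}(v)|-|(G_k\cdots G_2)^{-1}(v)|.$$
Reading the steps backwards shows that this has the distribution of $M_k-M_{k-1}$.

Both $M_k$ and $M_{k-1}$ are probability densities on the underlying probability space. With $0\ln0=0$, Pinsker's inequality and the martingale property give
$$\big(\mathbb E|M_k-M_{k-1}|\big)^2\le2\,\mathbb E\Big[M_k\ln\frac{M_k}{M_{k-1}}\Big]=2\,\mathbb E[M_k\ln M_k]-2\,\mathbb E[M_{k-1}\ln M_{k-1}].$$
Sum over all $k$. The right side telescopes, and $\mathbb E[M_k\ln M_k]\le\ln n$. □

**Theorem 3** *For arbitrary clauses,*
$$d(A,B)\le O(\log n)\sqrt{n\,d^w(A,B)}.$$
*Given a weighted renaming of cost $t>0$, one can sample a renaming of expected cost $O(\log n)\sqrt{nt}$ in expected time polynomial in the input size and $1/t$.*

PROOF: We move the two clauses along the steps. At geometrically spaced times we cancel their common part, so that later steps act on fewer atoms.

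For an integer function $\eta$, let $L(\eta)$ consist of the nonempty sets $\{\eta\ge h\}$ with positive sign and $\{\eta\le-h\}$ with negative sign, for $h\ge1$. Then $\mu_{L(\eta)}=\eta$, and $v$ lies in exactly $|\eta(v)|$ sets. The number of these sets which cut an atom is the maximum of $\eta$ on its variables minus the minimum. Consequently,
$$\partial L(\mu_{\mathcal S})\le\partial\mathcal S.\tag{3}$$

For each $i\ge0$, independently choose a uniform odd integer $\tau_i\in[2^i,2^{i+1})$. There are at least $2^{i-1}$ choices. Lemma 5 and the Cauchy–Schwarz inequality give, for every $v\in Y$,
$$\mathbb E|\eta_{\tau_i}(v)|\le\varepsilon_i:=2\sqrt{2^{-i}\ln n}.\tag{4}$$

Put $\mathcal L_i=L(\eta_{\tau_i})$. Obtain $\mathcal T_0$ by moving the positive set $X$ with $G_1$ and adding the negative set $Y$. Obtain $\mathcal T_{i+1}$ by moving $\mathcal L_i$ with steps $\tau_i+1,\dots,\tau_{i+1}$. Since $\tau_0=1$, we have $\mu_{\mathcal T_i}=\eta_{\tau_i}$ for all $i$.

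Let $Z_i$ be the sum of the quantities $z(\mathcal S)$ over the moves which produce $\mathcal T_i$. Lemma 3 gives $\mathbb EZ_0=O(t)$.

The sequence of steps after $\tau_i$ is independent of $\mathcal L_i$. By (4), each variable initially lies in at most $\varepsilon_i$ sets in expectation. By (2), this remains true after each further step. Each step is independent of the family it moves, so by Lemma 3 it contributes at most $3r^2t\varepsilon_i$ in expectation. We bound $Z_{i+1}$ by continuing for exactly $2^{i+2}$ steps, and obtain
$$\mathbb EZ_{i+1}=O\big(t\,2^{i/2}\sqrt{\log n}\big).\tag{5}$$

The sets $X$ and $Y$ cut no atoms. Lemma 4 and (3) therefore give
$$\partial\mathcal L_i\le\partial\mathcal T_i\le Z_0+\dots+Z_i.$$
The sizes of the sets in each of these two families sum to at most $2n$. Apply Theorem 2 to $\mathcal T_i$ together with $\mathcal L_i$, reversing the signs of the latter. This gives
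$$\|[\mathcal T_i]-[\mathcal L_i]\|\le O(\log n)(Z_0+\dots+Z_i).\tag{6}$$

Stop at index $q$ and discard all remaining atoms. By (4),
$$\mathbb E\|[\mathcal L_q]\|\le\sum_{\beta\in B}\mathbb E|\eta_{\tau_q}(\beta_1)|\le n\varepsilon_q.$$

Now telescope along
$$A-B,\ [\mathcal T_0],\ [\mathcal L_0],\ [\mathcal T_1],\ \dots,\ [\mathcal L_q],\ 0.$$
By Lemma 4, (5) and (6), the expected total cost is
$$O(\sqrt{\log n})\big(t\,2^{q/2}\log n+n\,2^{-q/2}\big).$$

If $t=0$, let $q$ tend to infinity. If $t\log n\ge n$, the empty renaming already satisfies the claim. Otherwise choose $2^q$ within a factor two of $n/(t\log n)$, which gives the stated bound.

There are $O(2^q)$ steps, and all intermediate clauses have polynomial size. Lemma 1 assembles the final renaming. □

With many copies, the loss is only logarithmic.

**Theorem 4** *For arbitrary clauses, $d^\infty(A,B)\le O(\log n)\,d^w(A,B)$.*

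PROOF: We may assume $d(A,B)\ge1$. Theorem 3 then gives $d^w=\Omega(1/(n\log^2n))$.

The linear program in Definition 5 has at most $n$ constraints besides nonnegativity, so some optimum uses at most $n$ maps. Round their weights down to multiples of $1/N$, where $N=n^4$. This adds at most $2n^2/N=O(d^w)$ to the cost. Complete the weights as before, using multiples of $1/N$. The resulting cost is $t=O(d^w)$.

Put
$$A'=\sum_jNw_j[dom(f_j)],\qquad B'=\sum_jNw_j[im(f_j)].$$
By (1), the maps $f_j$ show that $d(A',B')\le Nrt$.

The sets defining $A'$ cover each variable exactly $N$ times, and their boundary is at most $Nrt$. Theorem 2, with $N$ negative copies of $X$, gives $d(NA,A')=O(Nt\log N)$. The same holds for $d(B',NB)$. Add the three bounds and divide by $N$. □

## 5 Distances between determinate clauses

The definition of $d^w$ involves exponentially many maps. For determinate clauses we can replace it by a tractable program.

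A *node* is a pair $(u,x)\in var(A)\times var(B)$. Two distinct nodes *conflict* if they share a coordinate. So a partial renaming is a set of nodes without conflicts.

A *link* is a pair $e=(\alpha,\beta)\in A\times B$ of atoms with the same predicate. Its nodes are the pairs $(\alpha_l,\beta_l)$. A *walk* is a sequence $p_0,e_1,p_1,\dots,e_k,p_k$ in which $p_{i-1}$ and $p_i$ are nodes of $e_i$.

**Definition 6 ($d^L$)** *The value $d^L(A,B)$ is the minimum of $|A|+|B|-2\sum_eE(e)$ over nonnegative functions $P$ on nodes and $E$ on links such that:*

1. *every row sum and column sum of $P$ is at most $1$;*
2. *$E(e)\le P(p)$ whenever $p$ is a node of $e$;*
3. *for every walk whose ends conflict,*
$$\sum_{i=1}^k\big(P(p_{i-1})-E(e_i)\big)\ge P(p_0).$$

The third condition adapts the cycle constraints of Gupta and Talwar for unique games [13]. Once the second condition holds, shortest path computations find any violated instance of the third. Hence the ellipsoid method computes $d^L$ and an optimal solution in polynomial time.

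Let $s(\alpha)$ be the sum of $E$ over links containing $\alpha$. For fixed $\alpha\in A$ and $l$, determinacy of $B$ makes the nodes $(\alpha_l,\beta_l)$ distinct. Thus
$$s(\alpha)\le\sum_\beta P(\alpha_l,\beta_l)\le1.\tag{7}$$
The symmetric statement holds for atoms of $B$. The objective is therefore a sum of nonnegative terms, $\sum_{\alpha\in A\cup B}(1-s(\alpha))$.

**Theorem 5** *For determinate clauses, $d^L\le d^w\le O(\log n)\,d^L$. A weighted renaming satisfying the upper bound can be found in deterministic polynomial time.*

PROOF: Given a weighted renaming, let $P(p)$ be the weight of the maps containing $p$. Let $E(e)$ be the weight of those containing all nodes of $e$. The first two conditions hold.

A map containing $p_0$ cannot contain a conflicting $p_k$. Along the walk it therefore contains some $p_{i-1}$ but not $p_i$, and contributes its weight to the $i$th term. This proves the third condition, and hence $d^L\le d^w$.

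Conversely, take an optimal $(P,E)$. Give each link the length
$$\lambda(e)=\max_{p\in e}P(p)-E(e).$$
Bounding the maximum by a sum and using (7), we get
$$\sum_e\lambda(e)\le\sum_e\sum_{p\in e}(P(p)-E(e))\le r\sum_{\alpha\in A}(1-s(\alpha))\le r\,d^L.\tag{8}$$

For $\theta\in(0,1]$, put $V_\theta=\{p:\theta\le P(p)\le2\theta\}$. Call a link *present* if all its nodes lie in $V_\theta$. For each present link, join its first node to each of its other nodes by an edge of length $\lambda(e)$.

If $V_\theta$ is nonempty, apply Theorem 1 with
$$D=\tfrac12\min_{p\in V_\theta}P(p)\ge\theta/2.$$
By the third condition, conflicting nodes have distance at least $2D$. Every part is therefore a partial renaming.

The set $V_\theta$ is constant on each of $O(n^2)$ intervals. Use one partition per interval, and give each part a weight equal to twice the length of that interval. A node $p$ belongs to $V_\theta$ for $\theta\in[P(p)/2,P(p)]$, so it receives total weight $P(p)$. We have obtained a weighted renaming.

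Let $p^-$ and $p^+$ be the least and greatest values of $P$ on a link $e$. The link is present precisely for $\theta\in[p^+/2,p^-]$. The weight for which it is present is thus at least
$$2p^--p^+\ge E(e)-\lambda(e).$$

At a given $\theta$, the partition splits at most $O(\log n)\theta^{-1}\sum_{e\text{ present}}\lambda(e)$ present links. For each link, the integral of $1/\theta$ over its interval of presence is at most $\ln2$. Integrating with weight $2\,d\theta$ gives
$$\sum_jw_jk(f_j)\ge\sum_eE(e)-O(\log n)\sum_e\lambda(e).$$
Together with (8), this proves the upper bound. □

An approximation of a metric need not satisfy the triangle inequality. This one satisfies it exactly.

**Theorem 6** *The function $d^L$ is a metric on determinate clauses up to renaming.*

PROOF: Nonnegativity was shown above. Symmetry and invariance under renaming follow from the definition. Since $d^L\le d$, it vanishes on renamings. If $d^L=0$, Theorems 5 and 3 give $d=0$.

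For the triangle inequality, take optimal solutions $(P,E)$ for $(A,B)$ and $(P',E')$ for $(B,C)$. Define
$$P''(u,x)=\sum_yP(u,y)P'(y,x),\qquad E''(\alpha,\gamma)=\sum_\beta E(\alpha,\beta)E'(\beta,\gamma).$$
The first condition is preserved by matrix multiplication. The second holds because distinct $\beta$ with the given predicate have distinct variables in each position.

Let $s'$ denote the sums $s$ for $E'$. Since $s(\beta),s'(\beta)\in[0,1]$,
$$\sum E''=\sum_\beta s(\beta)s'(\beta)\ge\sum E+\sum E'-|B|.$$
The new objective is therefore at most $d^L(A,B)+d^L(B,C)$.

It remains to check the third condition. Consider a walk with nodes $(u_i,x_i)$, links $(\alpha^i,\gamma^i)$ and conflicting ends. Suppose that step $i$ enters its link at position $l_i$ and leaves at position $l'_i$.

Starting at any $y_0\in var(B)$, follow the same predicates and positions in $B$. That is, $\beta^i$ has the required predicate and has $y_{i-1}$ at position $l_i$, and $y_i$ is its variable at position $l'_i$. Stop if no such atom exists. By determinacy this continuation is unique, and different starting variables give different variables at each time.

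Along one continuation, write
$$P_i=P(u_i,y_i),\quad E_i=E(\alpha^i,\beta^i),\quad P'_i=P'(y_i,x_i),\quad E'_i=E'(\beta^i,\gamma^i).$$
At a step where it stops, put $E_i=E'_i=0$.

Expand the $i$th term of the third condition for $(P'',E'')$ over the middle variable. All summands are nonnegative. Each continuation reaching this step supplies a different summand, namely $P_{i-1}P'_{i-1}-E_iE'_i$. It therefore suffices to prove, for each continuation, that
$$\sum_i(P_{i-1}P'_{i-1}-E_iE'_i)\ge P_0P'_0.\tag{9}$$

Put $a_0=P_0$ and $a_i=\max\{0,a_{i-1}-(P_{i-1}-E_i)\}$, and define $a'_i$ likewise. By induction, $a_{i-1}\le P_{i-1}$ and $a_i\le E_i$ at every step, and similarly for $a'$. Hence
$$\begin{aligned}
P_{i-1}P'_{i-1}-E_iE'_i
&=(P_{i-1}-E_i)E'_i+P_{i-1}(P'_{i-1}-E'_i)\\
&\ge(a_{i-1}-a_i)a'_i+a_{i-1}(a'_{i-1}-a'_i)\\
&=a_{i-1}a'_{i-1}-a_ia'_i.
\end{aligned}$$

So (9) follows if the last product is zero. This is immediate when the continuation stops.

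Suppose instead that it reaches time $k$. By symmetry, assume $u_0=u_k$ and $x_0\ne x_k$. If $y_0\ne y_k$, the walk in $(A,B)$ has conflicting ends, so $a_k=0$. If $y_0=y_k$, the walk in $(B,C)$ has conflicting ends, so $a'_k=0$. Summing (9) over $y_0$ completes the proof. □

We can now state the main result.

**Theorem 7** *On determinate clauses with any number of variables, $d^L$ is a polynomial-time computable metric, and*
$$d^L\le d^\infty\le O(\log^2n)\,d^L,\qquad d^L\le d\le O(\log^{3/2}n)\sqrt{n\,d^L}.$$
*In expected polynomial time one can find a renaming of expected cost $O(\log^{3/2}n)\sqrt{n\,d}$. In particular, this is an $O(\sqrt n\log^{3/2}n)$-approximation of $d$.*

PROOF: The metric property is Theorem 6. The inequalities follow from Proposition 1 and Theorems 3, 4 and 5.

If $d^L=0$, the clauses are renamings of each other. The image of one variable determines an isomorphism of connected determinate clauses. We can therefore find the renaming component by component.

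Otherwise $d\ge1$. Theorem 5 supplies a weighted renaming of cost $t=O(\log n)\,d$. Theorem 3 shows that $1/t$ is polynomially bounded, and rounds this weighted renaming. Finally, $\sqrt{nd}\le d\sqrt n$. □

## 6 Results for permutations

### 6.1 Simultaneous conjugacy

For two tuples $(\sigma_a)$ and $(\rho_a)$ of permutations of the same set, the clauses of Example 1 satisfy
$$d=2\min_\pi\sum_a\#\{i:\pi(\sigma_a(i))\ne\rho_a(\pi(i))\}.$$
Indeed, any partial renaming extends to a permutation $\pi$ without losing atoms. Theorem 7 thus finds an approximate simultaneous conjugator within a factor $O(\sqrt n\log^{3/2}n)$. No assumption on the groups generated by the tuples is needed.

### 6.2 Synchronisation

For the following family, the unamortised distance also has a polylogarithmic approximation.

Let $Z$ be a directed multigraph without loops or isolated vertices. Regard it as the clause with an atom $p_e(y,y')$ for each edge $e=(y,y')$, using a different predicate for every edge. Given permutations $\sigma_e$ of $\{1,\dots,k\}$, put
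$$Z_\sigma=\{p_e(y_i,y'_{\sigma_e(i)}):e=(y,y'),\ 1\le i\le k\}.$$
This clause is determinate. Identity permutations give $kZ$.

Permutation synchronisation [21], with Hamming cost, asks for permutations $\pi_y$ which minimise the number of pairs $(e,i)$ with $\pi_{y'}(\sigma_e(i))\ne\pi_y(i)$. This number is half the cost of the renaming $y_i\mapsto y_{\pi_y(i)}$ from $Z_\sigma$ to $kZ$.

**Theorem 8** *A renaming of this form with expected cost $O(\log^2n)\,d^L(Z_\sigma,kZ)$ can be found in expected polynomial time. It approximates both $d(Z_\sigma,kZ)$ and permutation synchronisation within $O(\log^2n)$.*

PROOF: Apply Theorem 5 and sample one step $G$. Let $U$ be the number of uncarried atoms. Lemma 3 gives $\mathbb EU=O(\log n)\,d^L$.

Consider a connected component $K$ of the variables under the carried atoms. All its variables use the same partial renaming, so $G$ maps it injectively into one copy of $Z$. If $K$ has more than one variable, the predicates force each $y_i\in K$ to be sent to a copy of $y$. In either case $K$ projects injectively onto a set $S_K\subseteq var(Z)$. These sets cover each variable of $Z$ exactly $k$ times.

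Suppose that an edge $e$ meets $S_K$ but is not the projection of a carried atom in $K$. Then $K$ contains a variable of an uncarried $p_e$-atom. There are at most $2U$ such pairs $(K,e)$. Hence the sets $S_K$ have total boundary at most $2U$, and projection renames $Z_\sigma$ to $\sum_K[S_K]$ at cost at most $3U$.

Theorem 2 renames this sum to $kZ$ at expected cost $O(\log n)U$. Both renamings send copies of $y$ bijectively to copies of $y$, so their composition has the required form. □

### 6.3 Hardness

A constant factor is unlikely to be possible, even for this family with $k=2$.

**Proposition 2** *Let $u(Z)$ be the least number of edges whose removal makes $Z$ bipartite. Take $A=2Z$ and $B=Z_\sigma$, with every $\sigma_e$ the transposition. Then*
$$u(Z)/2\le d^\infty(A,B)\le d(A,B)\le4u(Z).$$

PROOF: Given a two-colouring, exchange the two copies of each vertex of one colour. This renaming costs four for each monochromatic edge.

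Conversely, sample a step from an optimal weighted renaming, and colour $y$ by the index of $G(y_1)$. If $p_e(y_1,y'_1)$ is carried, the ends of $e$ have different colours. Lemma 3 gives $u(Z)\le2d^w\le2d^\infty$. □

Assuming the Unique Games Conjecture, approximating $u(Z)$ within any constant is NP-hard [16]. The same then holds for $d$ and $d^\infty$ on determinate clauses. A ratio $o(\sqrt{\log n})$ for either would improve on the algorithm of [1] for $u(Z)$.

## 7 Discussion

For determinate clauses, the third level of the framework of [22] has a polynomial-time replacement with no bound on the number of variables. It is a true metric, it separates all clauses which are not renamings, and it has explicit guarantees relative to the original distance. The running time is a large polynomial, and we have not performed experiments.

Theorem 3 also gives $d^2\le O(n\log^2n)\,d^\infty$ for all clauses, including all graphs. This limits how much can be saved by comparing many disjoint copies. It is a counterpart for disjoint sums of the bounds for graph blow-ups in [5].

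We have not determined the best approximation ratio for $d$ itself. Our ratio is polylogarithmic for the amortised distance and for synchronisation, but about $\sqrt n$ for general determinate clauses. An efficient rounding of weighted renamings with polylogarithmic loss would make the general ratio polylogarithmic too.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *Proceedings of STOC*, 2005.

[2] S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92, 2002.

[3] J. Bento and S. Ioannidis. A family of tractable graph distances. In *Proceedings of SDM*, 2018.

[4] A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. In *Proceedings of ICALP*, 2022.

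[5] J. Breitung, T. Gervens and M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.

[6] A. Brodnik, A. Malnič and R. Požar. A subquadratic algorithm for the simultaneous conjugacy problem. arXiv:2007.05870, 2020.

[7] G. Cormode and S. Muthukrishnan. The string edit distance matching problem with moves. *ACM Transactions on Algorithms*, 3, 2007.

[8] A. Dahan, M. Grohe, D. Neuen and T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

[9] N. Garg, V. Vazirani and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25, 1996.

[10] M. Garofalakis and A. Kumar. XML stream processing using tree-edit distance embeddings. *ACM Transactions on Database Systems*, 30, 2005.

[11] A. Garsia and S. Milne. A Rogers–Ramanujan bijection. *Journal of Combinatorial Theory, Series A*, 31, 1981.

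[12] M. Grohe, G. Rattan and G. Woeginger. Graph similarity and approximate isomorphism. In *Proceedings of MFCS*, 2018.

[13] A. Gupta and K. Talwar. Approximating unique games. In *Proceedings of SODA*, 2006.

[14] R. Holley and T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 3, 1975.

[15] J. Kari. Synchronizing finite automata on Eulerian digraphs. *Theoretical Computer Science*, 295, 2003.

[16] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 2007.

[17] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

[18] S. Muggleton and C. Feng. Efficient induction of logic programs. In *Proceedings of ALT*, 1990.

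[19] I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 42, 2013.

[20] R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *Proceedings of SODA*, 2014.

[21] D. Pachauri, R. Kondor and V. Singh. Solving the multi-way matching problem by permutation synchronization. In *Proceedings of NIPS*, 2013.

[22] J. Ramon and M. Bruynooghe. A framework for defining distances between first-order logic objects. Report CW 263, Department of Computer Science, Katholieke Universiteit Leuven, 1998.

[23] L. Schietgat, J. Ramon and M. Bruynooghe. A polynomial-time maximum common subgraph algorithm for outerplanar graphs and its application to chemoinformatics. *Annals of Mathematics and Artificial Intelligence*, 69, 2013.

[24] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SIAM Journal on Computing*, 52, 2023.
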